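\documentclass[aps,pre,onecolumn,amsmath,amssymb,nofootinbib,notitlepage]{revtex4-1}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Non-crossing Brownian paths under a square-root boundary: a short proof by optional stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Start a fixed number $N$ of independent Brownian motions at a time $t_0>0$, from distinct points strictly below the boundary $W\sqrt{\tau}$, with $W$ real. Gauti\'e, Le Doussal, Majumdar and Schehr found that the probability of avoiding each other and the boundary until time $t$ decays as $t^{-\beta(N,W)}$, where $\beta(N,W)$ is the sum of the $N$ lowest levels of a harmonic oscillator with a hard wall at $W$. We give a short proof of this result, including the amplitude and the limiting joint law of the rescaled positions. Optional stopping gives the Fourier coefficients of the law of the surviving paths, and comparison with free paths controls the Fourier series. No one-particle absorbed propagator is needed, and neither are the Karlin--McGregor and Cauchy--Binet formulas. The same two steps give an explicit error bound for $t>4t_0$ and show that the amplitude is strictly positive. The survival exponents for Dyson Brownian motion of index $2$, and for Brownian bridges under the corresponding boundary, follow.
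\end{abstract}

\maketitle

\section{Introduction}

A boundary $g(\tau)=W\sqrt{\tau}$ moves on the same scale as a Brownian particle. As a result, the probability that the particle stays below it until time $t$ decays with an exponent which depends on $W$. For one particle, square-root boundaries were analysed by Breiman, Shepp, Novikov and Uchiyama \cite{Breiman,Shepp,Novikov,Uchiyama}. The exponent is the smallest real root $\epsilon$ of
\be\label{roots}
D_{2\epsilon}(-W)=0\;,
\ee
where $D_\nu$ denotes the parabolic cylinder function. Recent work treats random walks \cite{DSTW} and coalescing or annihilating particles \cite{FitzGerald}.

Consider now $N$ independent standard Brownian motions $\vec x(\tau)=(x_1(\tau),\dots,x_N(\tau))$ with $\vec x(t_0)=\vec x_0$, and their survival probability
\be\label{defS}
S(t)=\Pr\left[x_1(\tau)<\dots<x_N(\tau)<W\sqrt{\tau}\ \text{ for all }\tau\in[t_0,t]\right].
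\ee
Its decay exponent is $N(N-1)/4$ without a boundary \cite{Fisher} and $N^2/2$ for $W=0$ \cite{KGV,BrayWinkler}. The main result of Gauti\'e, Le Doussal, Majumdar and Schehr \cite{GLMS} is that, for general $W$, it equals
\be\label{beta}
\beta=\beta(N,W)=\epsilon_0+\epsilon_1+\dots+\epsilon_{N-1}\;,
\ee
where $\epsilon_0<\epsilon_1<\cdots$ are the real roots of \eqref{roots}. These are the energy levels of $\hat H=-\frac12\partial_X^2+\frac18X^2-\frac14$ on $X<W$ with a hard wall at $W$, so $\beta$ is the ground state energy of $N$ free fermions. The purpose of this paper is to give a simpler proof.

To state the result in full, set $\gamma(X)=e^{-X^2/2}/\sqrt{2\pi}$ and let $d\gamma$ be the standard Gaussian measure, in one or in $N$ dimensions. We use the notation
\be
\vec X=\frac{\vec x}{\sqrt t}\;,\qquad \vec X_0=\frac{\vec x_0}{\sqrt{t_0}}\;,\qquad \cC=\{X_1<\dots<X_N<W\}\;,\qquad \Delta=\epsilon_N-\epsilon_{N-1}>0\;,
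\ee
\be\label{defu}
u_k(X)=c_k\,e^{X^2/4}D_{2\epsilon_k}(-X)\;,\qquad U(\vec X)=\det_{1\le i,j\le N}u_{i-1}(X_j)\;,
\ee
with real constants $c_k$ such that $\int_{-\infty}^W u_k^2\,d\gamma=1$. The constrained propagator is the probability density for surviving until time $t$ and being then at $\vec x$. We write it as
\be\label{deff}
P_N^{Br}(\vec x,t\,|\,\vec x_0,t_0)=(2\pi t)^{-N/2}\,e^{-|\vec x|^2/2t}\,f_t(\vec X)\;.
\ee

\medskip
\noindent{\bf Theorem.} {\it Let $N\ge1$, $W\in\mathbb R$, $t_0>0$ and $\vec X_0\in\cC$. For a suitable sign of $c_0$, the function $U$ is strictly positive on $\cC$. For $t>4t_0$ the density $f_t$ has a continuous version on $\cC$, which satisfies at every point
\be\label{mainf}
\left|f_t(\vec X)-\Big(\frac{t_0}{t}\Big)^{\beta}U(\vec X_0)\,U(\vec X)\right|
\le 2^{N/2}\,e^{(|\vec X_0|^2+|\vec X|^2)/4}\,\Big(\frac{4t_0}{t}\Big)^{\beta+\Delta}.
\ee
For the same $t$,
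\be\label{mainS}
\left|S(t)-A\,t^{-\beta}\right|\le 2^{N}e^{|\vec X_0|^2/4}\,\Big(\frac{4t_0}{t}\Big)^{\beta+\Delta},
\qquad A=t_0^{\beta}\,U(\vec X_0)\int_{\cC}U\,d\gamma\ \in(0,\infty)\;.
\ee
As $t\to\infty$, the law of $\vec x(t)/\sqrt t$ conditioned on survival converges in total variation to $U\,d\gamma/\int_\cC U\,d\gamma$ on $\cC$.}
\medskip

The leading terms in \eqref{mainf} and \eqref{mainS} are those of Ref.~\cite{GLMS}, whose wavefunctions are $\phi_k=\sqrt\gamma\,u_k$. There the walkers are first mapped to Ornstein--Uhlenbeck processes, and the Fokker--Planck equation is turned into a Schr\"odinger equation. The one-particle absorbed propagator is then expanded in eigenfunctions and inserted in the Karlin--McGregor determinant \cite{KM}. Finally this determinant of infinite series is rearranged by the Cauchy--Binet formula, and its first term is kept. The mathematical literature combines Karlin--McGregor with a one-particle expansion in the same way, for Brownian motions on a circle \cite{HW} or in an interval \cite{KS}, and for diffusions with discrete spectrum \cite[Sec.~3.9.1]{AOW}. A complete proof along these lines must also justify the one-particle expansion, bound the discarded terms, and show that the first term does not vanish. One could instead apply the spectral theory of killed diffusions to $\cC$ directly. This requires identifying the killed semigroup with that of a self-adjoint operator on an unbounded domain with edges.

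We reach the same series without studying any semigroup or one-particle propagator. The proof has two ingredients.

\noindent(i) {\it An identity.} Each Slater determinant of the $u_k$, multiplied by a power of time, is a martingale which vanishes when survival ends. Optional stopping therefore gives the Fourier coefficients of $f_t$, see Eq.~\eqref{key}.

\noindent(ii) {\it An inequality.} The density of the surviving paths is at most that of all paths. Hence $f_t$ is bounded, see Eq.~\eqref{dom}.

\noindent The expansion, its convergence, the error bound and the positivity of $U$ all follow from these two facts. The only spectral input is that the $u_k$ form an orthonormal basis on a half-line. This textbook property of an ordinary differential equation is also used in \cite{GLMS}, and we include its proof.

The individual tools are classical. The one-particle martingales go back to Shepp and Novikov \cite{Shepp,Novikov}, and for $N=1$ the lowest case of \eqref{key} is Eq.~(6) of \cite{DSTW}. Determinants of martingales are familiar for non-colliding processes \cite{Grabiner,Katori}. Gaussian domination and the Cauchy--Schwarz inequality are standard ways to control killed densities \cite{Davies,MV}. The non-vanishing of a ground state Slater determinant is a form of a theorem of Sturm, see \cite{BH}. Our contribution is the short proof obtained by stopping all the determinantal martingales at once, and the explicit bounds it gives. We do not revisit the further computations of \cite{GLMS}, such as the expansions of the number $\beta(N,W)$ in $N$ and $W$ or the large $N$ densities.

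Section~\ref{sec:mart} establishes the identity (i). Section~\ref{sec:surv} adds the inequality (ii) and proves the theorem. Sections~\ref{sec:dbm} and \ref{sec:bridge} give the consequences for Dyson Brownian motion and for bridges, and Section~\ref{sec:concl} concludes. The one-particle basis is treated in the Appendix.

\section{Martingales which vanish on the boundary}\label{sec:mart}

\subsection{One particle}\label{sec:one}

For real $\nu$, $D_\nu(z)$ is the solution of $D''+(\nu+\frac12-\frac14z^2)D=0$ with $D_\nu(z)\sim z^\nu e^{-z^2/4}$ as $z\to+\infty$. It is entire in $z$, and real for real $z$ \cite[\S12.2, \S12.9]{DLMF}. Thus $u_k$ is analytic, grows at most polynomially on $(-\infty,W]$, and satisfies
\be\label{ode}
u_k''-Xu_k'+2\epsilon_ku_k=0\;,\qquad u_k(W)=0\;.
\ee
Moreover $0<\epsilon_0<\epsilon_1<\dots\to\infty$, and the $u_k$ are an orthonormal basis of $L^2((-\infty,W),d\gamma)$, see the Appendix. With $X=x/\sqrt\tau$, Eq.~\eqref{ode} gives
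\be\label{heat}
\Big(\partial_\tau+\frac12\partial_x^2\Big)\Big[\tau^{\epsilon_k}u_k\Big(\frac{x}{\sqrt\tau}\Big)\Big]
=\frac12\,\tau^{\epsilon_k-1}\left(2\epsilon_ku_k-Xu_k'+u_k''\right)=0\;.
\ee

\subsection{$N$ particles}\label{sec:N}

For integers $0\le k_1<\dots<k_N$, define
\be
U_{\vec k}(\vec X)=\det_{1\le i,j\le N}u_{k_i}(X_j)\;,\qquad E_{\vec k}=\epsilon_{k_1}+\dots+\epsilon_{k_N}\;.
\ee
The choice $\vec k_0=(0,\dots,N-1)$ gives $U$ and $\beta$. Any other choice has $k_i\ge i-1$ for all $i$ and $k_N\ge N$, hence $E_{\vec k}\ge\beta+\Delta$.

As usual, the $U_{\vec k}$ are an orthonormal basis of $L^2(\cC,d\gamma)$. Indeed, $\int_\cC f\,U_{\vec k}\,d\gamma$ is the scalar product, on $(-\infty,W)^N$, of $\prod_ju_{k_j}(X_j)$ with the antisymmetric extension of $f$. Taking $f=U_{\vec l}$ gives orthonormality. If the integral vanishes for all $\vec k$, then by antisymmetry the extension is orthogonal to every product $\prod_ju_{m_j}(X_j)$, so $f=0$.

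Let $\zeta$ be the first time $\tau\ge t_0$ at which $\vec x(\tau)/\sqrt\tau\notin\cC$, so that $S(t)=\Pr[\zeta>t]$. Consider
\be\label{defM}
M(\tau)=\tau^{E_{\vec k}}\,U_{\vec k}\Big(\frac{\vec x(\tau)}{\sqrt\tau}\Big)
=\det_{1\le i,j\le N}\Big[\tau^{\epsilon_{k_i}}u_{k_i}\Big(\frac{x_j(\tau)}{\sqrt\tau}\Big)\Big]\;.
\ee
Each term of the determinant is a product of solutions of \eqref{heat} in separate space variables, so $M$ is a local martingale by It\^o's formula. Up to time $\min(t,\zeta)$, $|M|$ is bounded by a polynomial in $\max_{t_0\le\tau\le t}|\vec x(\tau)|$, which is integrable. Optional stopping thus gives $\mathbb E\,M(\min(t,\zeta))=M(t_0)$.

On the event $\zeta\le t$ we have $M(\zeta)=0$. Either two walkers meet at time $\zeta$, and two columns of \eqref{defM} are equal, or one walker is on the boundary, and its column is zero. Therefore, for every $\vec k$ and every $t>t_0$,
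\be\label{key}
\boxed{\ \mathbb E\Big[U_{\vec k}\Big(\frac{\vec x(t)}{\sqrt t}\Big)\,;\ \zeta>t\Big]=\Big(\frac{t_0}{t}\Big)^{E_{\vec k}}\,U_{\vec k}(\vec X_0)\;.\ }
\ee

\section{Survival probability of non-crossing Brownian motions}\label{sec:surv}

\subsection{The propagator at large time}

Let $t>t_0$ and $r=\sqrt{t_0/t}$. Without any constraint, $\vec x(t)/\sqrt t$ is Gaussian, with mean $r\vec X_0$ and independent coordinates of variance $1-r^2$. Requiring survival only removes mass. So the density $f_t$ with respect to $d\gamma$ exists, and almost everywhere
\be\label{dom}
0\le f_t(\vec X)\le(1-r^2)^{-N/2}\exp\left(\frac{|\vec X|^2}{2}-\frac{|\vec X-r\vec X_0|^2}{2(1-r^2)}\right)\le(1-r^2)^{-N/2}\,e^{|\vec X_0|^2/2}\;,
\ee
the maximum of the exponent being reached at $\vec X=\vec X_0/r$. In particular $f_t\in L^2(\cC,d\gamma)$. The left side of \eqref{key} is its Fourier coefficient $\int_\cC f_t\,U_{\vec k}\,d\gamma$. Hence, in $L^2(\cC,d\gamma)$,
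\be\label{series}
f_t(\vec X)=\sum_{\vec k}\Big(\frac{t_0}{t}\Big)^{E_{\vec k}}\,U_{\vec k}(\vec X_0)\,U_{\vec k}(\vec X)\;.
\ee

To control this series we apply Parseval's identity at the single time $t=2t_0$. By \eqref{dom} and $\int_\cC f_{2t_0}\,d\gamma\le1$,
\be\label{parseval}
\sum_{\vec k}4^{-E_{\vec k}}\,U_{\vec k}(\vec X_0)^2=\int_\cC f_{2t_0}^2\,d\gamma\le2^{N/2}\,e^{|\vec X_0|^2/2}\;.
\ee
The starting point is arbitrary, so this bound on the sum holds at every point of $\cC$. For $t>4t_0$ and $E_{\vec k}\ge E$ we have $(t_0/t)^{E_{\vec k}}\le(4t_0/t)^E\,4^{-E_{\vec k}}$. The Cauchy--Schwarz inequality and \eqref{parseval}, used at $\vec X_0$ and at $\vec X$, then give
\be\label{tail}
\sum_{\vec k:\,E_{\vec k}\ge E}\Big(\frac{t_0}{t}\Big)^{E_{\vec k}}\big|U_{\vec k}(\vec X_0)\,U_{\vec k}(\vec X)\big|
\le2^{N/2}\,e^{(|\vec X_0|^2+|\vec X|^2)/4}\,\Big(\frac{4t_0}{t}\Big)^{E}.
\ee
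Only finitely many $\vec k$ have $E_{\vec k}<E$. Letting $E\to\infty$ shows that \eqref{series} converges locally uniformly, so its sum is a continuous version of $f_t$. Choosing $E=\beta+\Delta$ gives \eqref{mainf}.

\subsection{The exponent and the amplitude}

We first prove that $U>0$. By \eqref{mainf}, for all $\vec X_0,\vec X\in\cC$,
\be
U(\vec X_0)\,U(\vec X)=\lim_{t\to\infty}(t/t_0)^\beta f_t(\vec X)\ge0\;.
\ee
So $U$ does not change sign on $\cC$, and we choose the sign of $c_0$ to make $U\ge0$. Being analytic and not identically zero, $U$ is positive almost everywhere on $\cC$. Now fix any $\vec X_0\in\cC$. The paths are continuous, so $\int_\cC f_t\,d\gamma=S(t)>0$ for $t>t_0$ close enough to $t_0$. For such $t$, Eq.~\eqref{key} gives
\be
U(\vec X_0)=(t/t_0)^\beta\int_\cC U f_t\,d\gamma>0\;.
\ee

Finally, integrate \eqref{mainf} over $\cC$ and use $\int_{\mathbb R^N}e^{|\vec X|^2/4}\,d\gamma=2^{N/2}$. For $t>4t_0$ this yields
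\be\label{L1}
\int_\cC\Big|f_t-\Big(\frac{t_0}{t}\Big)^\beta U(\vec X_0)\,U\Big|\,d\gamma\le2^Ne^{|\vec X_0|^2/4}\,\Big(\frac{4t_0}{t}\Big)^{\beta+\Delta},
\ee
which implies \eqref{mainS}. Dividing \eqref{L1} by $S(t)\sim At^{-\beta}$ shows that $f_t/S(t)\to U/\int_\cC U\,d\gamma$ in $L^1(\cC,d\gamma)$. This completes the proof of the theorem. \hfill$\square$

\subsection{The cases $W=0$ and $W=+\infty$}\label{sec:cases}

Let $V(\vec X)=\prod_{i<j}(X_j-X_i)$, and let $He_n$ be the Hermite polynomials, which are an orthogonal basis of $L^2(\mathbb R,d\gamma)$.

\begin{itemize}
\item For $W=0$ the roots of \eqref{roots} are $\epsilon_k=k+\frac12$, and $u_k\propto He_{2k+1}$. Hence $\beta=N^2/2$, and row operations give $U\propto\prod_i|X_i|\prod_{i<j}|X_j^2-X_i^2|$ on $\cC$.

\item For $W=+\infty$, that is, without a boundary, the proof applies unchanged with $u_k=He_k/\sqrt{k!}$ and $\epsilon_k=k/2$. Then $U\propto V$ and $\beta=N(N-1)/4$.
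\end{itemize}

Dividing \eqref{mainS} by its version for $W=+\infty$ gives the probability of staying below the boundary, conditioned on no collision up to time $t$. It is asymptotic to a positive constant times $t^{-\beta_c}$, where
\be
\beta_c=\beta(N,W)-\frac{N(N-1)}{4}\;.
\ee

\section{Dyson Brownian motion}\label{sec:dbm}

The Dyson Brownian motion of index $2$ \cite{Dyson} solves
\be\label{dbm}
dx_i=\sum_{j\ne i}\frac{d\tau}{x_i-x_j}+dB_i\;,\qquad 1\le i\le N\;,
\ee
with independent standard Brownian motions $B_i$. We start it from $\vec x_0$ at time $t_0$, under the assumptions of the theorem.

We recall its standard description as a weighted Brownian motion \cite{Grabiner}. For $W=+\infty$ and $\vec k=\vec k_0$, the martingale \eqref{defM} is proportional to $V(\vec x(\tau))$. So we obtain a probability measure on paths over $[t_0,t]$ by giving the Brownian paths the weight $V(\vec x(t))/V(\vec x_0)$ if they have not collided, and the weight zero otherwise. By Girsanov's theorem \cite[Ch.~VIII]{RY}, the weighted paths have the drift $\partial_i\ln V$, which is the drift in \eqref{dbm}. This drift is locally Lipschitz away from collisions, so it determines the law.

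The constrained propagator of \eqref{dbm} is therefore $P_N^{Br}\,V(\vec x)/V(\vec x_0)$. The polynomial $V$ is homogeneous of degree $N(N-1)/2$, and $Ve^{|\vec X|^2/4}$ is integrable for $d\gamma$. By \eqref{mainf}, the probability of staying below $W\sqrt\tau$ on $[t_0,t]$ satisfies, as $t\to\infty$,
\be
S_{DBM}(t)=\Big(\frac{t}{t_0}\Big)^{\frac{N(N-1)}{4}}\int_\cC\frac{Vf_t}{V(\vec X_0)}\,d\gamma
=\Big(\frac{t_0}{t}\Big)^{\beta_c}\left[\frac{U(\vec X_0)}{V(\vec X_0)}\int_\cC UV\,d\gamma+O(t^{-\Delta})\right].
\ee
The leading constant is positive. As in \eqref{L1}, the law of $\vec x(t)/\sqrt t$ conditioned on survival converges in total variation to the probability measure proportional to $UV\,d\gamma$ on $\cC$. For $W=0$ this is the biorthogonal ensemble found in \cite{GLMS}.

\section{Brownian bridges}\label{sec:bridge}

Let $y_1,\dots,y_N$ be independent Brownian bridges which end at $0$ at time $T$. Suppose that at a time $\tau_0\in(0,T)$ they are at given positions $y_{01}<\dots<y_{0N}$, strictly below $g_B(\tau)=W\sqrt{\tau(1-\tau/T)}$. Following \cite{GLMS}, we use the classical representation in terms of Brownian motions,
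\be
\vec y(\tau)=\frac{T-\tau}{T}\,\vec x(t)\;,\qquad t=\frac{T\tau}{T-\tau}\;,\qquad\text{for which}\qquad
\frac{\vec y(\tau)}{\sqrt{\tau(1-\tau/T)}}=\frac{\vec x(t)}{\sqrt t}\;.
\ee
The probability $S_B(\tau)$ that the bridges avoid each other and $g_B$ on $[\tau_0,\tau]$ is thus $S(t)$, with $t_0=T\tau_0/(T-\tau_0)$ and $\vec x_0=T\vec y_0/(T-\tau_0)$. With the corresponding amplitude $A$, Eq.~\eqref{mainS} gives
\be
S_B(\tau)\sim A\,T^{-2\beta}\,(T-\tau)^{\beta}\;,\qquad\tau\to T\;.
\ee

\section{Conclusion}\label{sec:concl}

We have derived the survival exponent, the amplitude and the limiting joint law of Ref.~\cite{GLMS} from the stopping identity \eqref{key} and the Gaussian bound \eqref{dom}. Collisions and absorption are handled together, since both make the determinant \eqref{defM} vanish. No estimate of the high eigenfunctions is needed, since \eqref{parseval} bounds them all at once.

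The proof uses only the properties of the $u_k$ listed in Section~\ref{sec:one}. It therefore also covers walkers started strictly between two boundaries $W'\sqrt\tau<W\sqrt\tau$, an extension suggested in \cite{GLMS}. One takes $\cC=\{W'<X_1<\dots<X_N<W\}$, and for $(\epsilon_k,u_k)$ the normalized eigenpairs of the regular Sturm--Liouville problem \eqref{ode} on $[W',W]$ with $u_k(W')=u_k(W)=0$. The bounds \eqref{mainf} and \eqref{mainS} then hold with the same constants.

\appendix

\section{The one-particle basis}

We prove the standard facts about $\epsilon_k$ and $u_k$ quoted in Section~\ref{sec:one}, by the usual Green's function argument. Here $W\in\mathbb R$ and $L^2=L^2((-\infty,W),d\gamma)$. Define
\be
s(X)=2\int_X^W\frac{dZ}{\gamma(Z)}\;,\qquad\Phi(X)=\int_{-\infty}^X\gamma(Z)\,dZ\;.
\ee
As $X\to-\infty$ we have $s\sim2/(|X|\gamma)$ and $\Phi\sim\gamma/|X|$. In particular $s\notin L^2$.

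{\it A basis of eigenfunctions.} For $f\in L^2$, set $F(Z)=\int_{-\infty}^Zf\,d\gamma$ and
\be\label{defK}
(Kf)(X)=\int_{-\infty}^Ws(\max(X,Y))\,f(Y)\,\gamma(Y)\,dY=2\int_X^W\frac{F(Z)}{\gamma(Z)}\,dZ\;.
\ee
The kernel is symmetric. Its squared Hilbert--Schmidt norm is $2\int_{-\infty}^Ws^2\,\Phi\,\gamma\,dX$, which is finite because the integrand is $O(|X|^{-3})$. Also $\langle f,Kf\rangle=2\int_{-\infty}^W(F^2/\gamma)\,dZ>0$ for real $f\ne0$. By the spectral theorem for compact self-adjoint operators, $L^2$ has an orthonormal basis of real functions $u$ with $u=\epsilon Ku$, where the numbers $\epsilon$ are positive and tend to infinity.

By \eqref{defK}, $Kf$ is continuous, vanishes at $W$, and satisfies $(\gamma\,(Kf)')'=-2\gamma f$. So each basis function is twice continuously differentiable, vanishes at $W$, and solves
\be\label{SL}
(\gamma u')'=-2\epsilon\gamma u\;,\qquad\text{that is,}\qquad u''-Xu'+2\epsilon u=0\;.
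\ee

{\it Identification of the eigenvalues.} For real $\epsilon$, one solution of \eqref{SL} is $w(X)=e^{X^2/4}D_{2\epsilon}(-X)$. It behaves as $|X|^{2\epsilon}$ at $-\infty$, so $w\in L^2$. For $R$ large, an independent solution on $X<-R$ is $w(X)\int_X^{-R}dZ/(\gamma w^2)$. Keeping only $Z\in[X,X+1]$ in the integral shows that, for large $|X|$, it exceeds a positive multiple of $|X|^{-2\epsilon}e^{(|X|-1)^2/2}$. It is thus not square integrable for $d\gamma$. Hence each basis function is a multiple of $w$, its eigenvalue is simple, and its $\epsilon$ satisfies \eqref{roots}.

Conversely, let $\epsilon$ be a real root of \eqref{roots}. Then $v=w-\epsilon Kw$ satisfies $(\gamma v')'=0$ and $v(W)=0$, so $v$ is a multiple of $s$. Since $v\in L^2$ and $s\notin L^2$, we get $w=\epsilon Kw$. The numbers $\epsilon$ attached to the basis are therefore exactly the real roots of \eqref{roots}, and the basis functions are, up to sign, the $u_k$ of \eqref{defu}.

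Finally, the substitution $\phi=\sqrt\gamma\,u$ maps $L^2$ isometrically onto $L^2((-\infty,W),dX)$ and turns \eqref{SL} into $\hat H\phi=\epsilon\phi$. So the $\epsilon_k$ are the levels of the oscillator with a hard wall at $W$.

\end{document}
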